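# Mean Size and Bias of Enclosing Neighborhoods in a Convex Gamut

Claude

*Autonomous unpublished manuscript*

***Abstract*—The enclosing k-NN rule adds nearest neighbors of a test point until their convex hull contains the point, or comes as close to it as possible. At a center of symmetry, the rule is known to use $2d+1$ neighbors on average in $\mathbb R^d$. This paper asks how many it uses when the test point is drawn like the training samples. For $n$ uniform samples from a fixed convex body in dimension $d\ge2$, the excess over $2d+1$ is determined, up to constant factors and a vanishing term, by a deterministic integral along the boundary. The mean size tends to $2d+1$ for smooth, positively curved bodies. It has order $(\log n)^{d-2}$ for polytopes and order $n^{1-2/d}$ for cylinders, and no convex body gives a larger order. Enclosure also increases the bias of local linear regression. For functions with bounded first and second derivatives, the worst-case integrated squared bias inside the sample hull has order $n^{-2/d}$ on a cylinder, whereas any fixed $k\ge3(d+1)$ achieves $O(n^{-4/d})$ on every convex body. A rule that stops on variance instead of enclosure keeps the variance guarantee, has bounded mean size, and achieves the faster rate.**

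***Index Terms*—Boundary effects, convex hull, enclosing neighborhood, local linear regression, Macbeath region, nearest neighbors.**

ENCLOSING neighborhoods were introduced by Gupta, Garcia, and Chin [1] to choose the neighbors for local linear regression without cross validation. Such a neighborhood contains the test point in its convex hull whenever the full training set does. Two theorems in [1] support the idea. Enclosure keeps the estimation variance below the noise variance. Moreover, if the training distribution is symmetric about the test point, the smallest enclosing set of nearest neighbors has asymptotic mean size $2d+1$. In color management, where $d=3$, this is seven neighbors.

A color management system must serve the whole *gamut* of printable colors. We therefore ask whether seven is still the mean size when the test point is random in the gamut. One might expect so, because a smooth distribution is nearly symmetric on the scale of the nearest neighbors at all but a vanishing fraction of test points.

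The answer depends on the shape of the gamut. For uniform samples in three dimensions, the mean size tends to seven in a ball, grows like $\log n$ in a cube, and grows like $n^{1/3}$ in a cylinder. The test points responsible for this growth also dominate the bias. This settles, for uniform samples and fixed $k$, the bias part of a question left open in [1, Section VI]: how do enclosing neighborhoods compare with ordinary k-NN?

The model is set up in Section I. Section II reviews related work and bounds the radius of the enclosing neighborhood in an arbitrary convex body. Mean size is treated in Section III and bias in Section IV. The paper ends with a discussion, and the proofs are in the appendices.

## I. LOCAL LINEAR REGRESSION IN A CONVEX GAMUT

Fix $d\ge2$ and a convex body $K\subset\mathbb R^d$ of volume one and diameter $\Delta$. The training inputs $\mathcal X=\{x_1,\dots,x_n\}$ and the test point $g$ are independent and uniform in $K$. Index the inputs by increasing distance from $g$, and let $R_k=\|x_k-g\|$. The *enclosing k-NN neighborhood* [1] consists of the first $k^*$ inputs, where

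$$k^*=\min\{k:\operatorname{dist}(g,\operatorname{conv}\{x_1,\dots,x_k\})=\operatorname{dist}(g,\operatorname{conv}\mathcal X)\}.$$

Its radius is $R=R_{k^*}$. Let $\mathcal I$ be the event $g\in\operatorname{conv}\mathcal X$.

The outputs are $f(x_i)$ plus independent noise of mean zero and variance $\sigma^2$. For $k\ge d+1$, the least-squares affine fit to the first $k$ samples, evaluated at $g$, is a weighted sum of their outputs. Its weight vector $w$ is the minimum norm solution of

$$\sum_{i\le k}w_i=1,\qquad\sum_{i\le k}w_ix_i=g.\tag{1}$$

Given $g$ and $\mathcal X$, the estimate has variance $\sigma^2V_k$ and bias $b_k(f)$, where

$$V_k=\|w\|^2,\qquad b_k(f)=\sum_{i\le k}w_if(x_i)-f(g).$$

Set $V_k=\infty$ for $k\le d$. Then $V_k$ is nonincreasing in $k$, and [1, Theorem 1] says that $V_{k^*}\le1$ on $\mathcal I$.

We write $|\cdot|$ for volume in the appropriate dimension, $B(y,r)$ for a closed ball, $\kappa=|B(0,1)|$, and $E[Y;\mathcal A]$ for $E[Y\mathbf 1_{\mathcal A}]$. Positive constants $c,C$ may change from line to line and depend only on $K$ unless stated otherwise. The symbol $\asymp$ means equality up to such constants, and $n$ is always sufficiently large. Shrinking $K$ toward a point $y\in K$ shows that

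$$|K\cap B(y,r)|\ge(r/\Delta)^d,\qquad0<r\le\Delta.\tag{2}$$

## II. RADIUS OF ENCLOSING NEIGHBORHOODS

Prior work on enclosure has mostly concerned a fixed point and samples taken in the order drawn. Wendel [2] found the probability of enclosure for symmetric distributions, and the value $2d+1$ comes from his formula. Wagner and Welzl [3] showed that no density gives a higher probability. Hayakawa, Lyons, and Oberhauser [4] proved that the number of samples needed to enclose a point with probability $1/2$ is the reciprocal of its halfspace depth, up to a factor of order $d$.

Other work concerns the hull of the whole sample. Bárány and Larman [5], [6] related its missed volume to the set of points of small depth, and products of balls, including cylinders, are treated in [7]. These results are affine invariant, and they do not say how far from $g$ the enclosing samples lie. Boundary effects on distances have been studied for random Delaunay triangulations in balls and cubes [8], [9]. We know of no earlier estimate of $E[k^*]$ or of the integrated bias of enclosing k-NN for a random test point.

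Our main tool is a truncated form of the Macbeath region [10], [11]. For $y$ in the interior of $K$, let

$$N(y)=\{u:y+u\in K,\ y-u\in K\},\qquad N_r(y)=N(y)\cap B(0,r),$$

and let $h(y)=\max\{\|u\|:u\in N(y)\}$. Thus $y+N(y)$ is the largest part of $K$ that is symmetric about $y$. Define the *enclosure scale*

$$\rho_n(y)=\sup\{r\le h(y):|N_r(y)|\le1/n\}.$$

This is the radius at which the symmetric part holds one sample on average, or its full radius if it never does. The volume $|N_r(y)|$ is continuous and strictly increasing for $0<r\le h(y)$, so

$$\rho_n(y)>r\iff h(y)>r\ \text{ and }\ |N_r(y)|<1/n.\tag{3}$$

The distribution of this deterministic scale controls that of $R$ from both sides.

*Theorem 1 (Radius):* For every convex body $K$ and every $r>0$,

$$P(R>r)\le C\int_K e^{-cr/\rho_n(y)}\,dy.\tag{4}$$

There is also a constant $A\ge\kappa^{-1/d}$ such that, for $r\ge An^{-1/d}$,

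$$P(R>r/20,\ \mathcal I)\ge c\,|\{\rho_n>r\}|.\tag{5}$$

The proof is given in Appendix A. The upper bound includes test points outside the sample hull, while the lower bound uses only those inside it. On $\mathcal I$, every enclosing neighborhood has a member at distance at least $R$ from $g$. Hence (5) also bounds the radius of the natural neighbors from below.

## III. MEAN SIZE OF ENCLOSING NEIGHBORHOODS

### A. A Criterion for Every Convex Body

Let $r_n=(\kappa n)^{-1/d}$. If $y$ is at distance at least $r_n$ from the boundary $\partial K$, then $\rho_n(y)=r_n$. The set $U_n=\{\rho_n>r_n\}$ therefore lies in a boundary layer of volume at most $Cr_n$. Define

$$\beta_n=n\int_{U_n}\rho_n(y)^d\,dy.$$

*Theorem 2 (Excess Size):* For every convex body $K$,

$$c\beta_n-o(1)\le E[k^*]-(2d+1)\le C\beta_n+o(1).$$

The same holds with $E[k^*;\mathcal I]$ in place of $E[k^*]$. In particular, $E[k^*]\to2d+1$ if and only if $\beta_n\to0$.

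The proof is given in Appendix B.

### B. Dependence on the Shape of the Gamut

By a *cylinder* we mean the product of a $(d-1)$-dimensional ball and an interval.

*Theorem 3 (Shape):* The following hold as $n\to\infty$.

1) For every $K$, $E[k^*]\le Cn^{1-2/d}$. For a cylinder, $E[k^*]\asymp n^{1-2/d}$.

2) For every polytope, $E[k^*]\asymp(\log n)^{d-2}$.

3) If $\partial K$ is $C^2$ with positive Gaussian curvature, then $E[k^*]\to2d+1$.

4) If $\partial K$ contains a line segment, then $\liminf E[k^*]>2d+1$. For $d=2$, $E[k^*]\to5$ if and only if $K$ is strictly convex.

5) Let $d\ge3$ and let $q>2d/(d-2)$ be an even integer. If $K$ is a dilate of $\{(x',z)\in\mathbb R^{d-1}\times\mathbb R:\|x'\|^2+z^q\le1\}$, then
$$E[k^*]\ge c\,n^{(q(d-2)-2d)/(qd+2)}.$$

The proof is given in Appendix C. By part 5), the mean size can diverge even when $K$ is strictly convex with an analytic boundary. All of the lower bounds hold for $E[k^*;\mathcal I]$. They therefore apply to every enclosing neighborhood made of nearest neighbors, including the *natural neighbors inclusive* and *enclosing k-NN minimum 15* rules of [1].

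The three-dimensional cylinder illustrates the mechanism. Consider a test point at depth $n^{-2/3}$ below the curved wall. A plane through it, parallel to the wall, cuts off a sliver of volume about $1/n$ that runs the length of the cylinder. Enclosure requires a sample in this sliver, and the nearest one is typically far along the axis. So a fraction of order $n^{-2/3}$ of the test points use a constant fraction of the training set.

The ranking of shapes differs from that for random hulls. The ball has the largest possible order of hull vertices [5], yet its enclosing neighborhoods have the smallest possible limiting mean size.

## IV. BIAS

Let $\mathcal F$ be the class of $C^2$ functions on $\mathbb R^d$ whose gradient and Hessian have norm at most one everywhere. For a rule $k=k(g,\mathcal X)$, define the worst-case integrated squared bias

$$Q_n(k)=\sup_{f\in\mathcal F}E[b_k(f)^2;\mathcal I].$$

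The restriction to $\mathcal I$ means that the enclosing rule is judged only where it succeeds in enclosing.

### A. Bias of Enclosing Neighborhoods

*Theorem 4 (Cost of Enclosure):* For every $K$, $Q_n(k^*)\le Cn^{-2/d}$. Moreover:

1) For a cylinder, $Q_n(k^*)\asymp n^{-2/d}$.

2) For a polytope, $Q_n(k^*)\ge c(\log n)^{d-2}/n$, and this is the exact order when $d\le4$.

3) If $\partial K$ contains a line segment, then $Q_n(k^*)\ge c/n$.

4) If $\partial K$ is $C^2$ with positive Gaussian curvature, then $Q_n(k^*)\le Cn^{-4/d}$.

The lower bounds hold for every rule with $k\ge k^*$ on $\mathcal I$.

The proof is given in Appendix D. The order $n^{-2/d}$ is already achieved by copying the output of the single nearest neighbor. On a cylinder, enclosure thus removes the advantage in rate that a linear fit should have.

### B. Neighborhoods That Need Not Enclose

Enclosure is sufficient for $V_k\le1$, but it is not necessary. This suggests stopping at

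$$k^\circ=\min\{k:V_k\le1\}.$$

If no such $k$ exists, set $k^\circ=n$ and use the output of the nearest neighbor as the estimate. The rule needs no cross validation, and $k^\circ\le k^*$ on $\mathcal I$. Enlarging a neighborhood to control variance is an established idea [12], and the rate $n^{-4/d}$ is known to be attainable from noiseless random samples in convex domains [13]. The next theorem supplies the comparison with Theorem 4.

*Theorem 5:* The following hold for every convex body $K$.

1) For each fixed $k\ge3(d+1)$, $E[V_k]\le C$ and $\sup_{f\in\mathcal F}E[b_k(f)^2]\le Ck^{1+4/d}n^{-4/d}$.

2) The rule $k^\circ$ always has conditional variance at most $\sigma^2$. Its mean size is bounded by a constant depending only on $d$, and $\sup_{f\in\mathcal F}E[b_{k^\circ}(f)^2]\le Cn^{-4/d}$.

The proof is given in Appendix D. For $d=3$, part 1) covers the baseline $k=15$ used in [1]. Table I collects the results in that dimension.

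**TABLE I. Mean Size and Integrated Squared Bias for $d=3$**

| Gamut | $E[k^*]$ | $Q_n(k^*)$ | $Q_n(15)$ and $Q_n(k^\circ)$ |
|---|---|---|---|
| Smooth, positively curved | $\to7$ | $O(n^{-4/3})$ | $O(n^{-4/3})$ |
| Polytope | $\asymp\log n$ | $\asymp(\log n)/n$ | $O(n^{-4/3})$ |
| Cylinder | $\asymp n^{1/3}$ | $\asymp n^{-2/3}$ | $O(n^{-4/3})$ |
| Any convex body | $O(n^{1/3})$ | $O(n^{-2/3})$ | $O(n^{-4/3})$ |

## V. DISCUSSION

The value $2d+1$ describes a typical test point, but it describes the average only when $\beta_n\to0$. In three dimensions, a single straight segment on the boundary of the gamut is enough to raise the mean size and to make the bias of enclosing k-NN worse in order than that of 15 neighbors. Neither loss is needed for the variance guarantee, which $k^\circ$ also provides.

The results are asymptotic and do not identify leading constants. They assume a uniform density, test points inside the gamut, and unregularized fits, so they do not conflict with the printer experiments in [1]. The variance of a bounded neighborhood does not vanish with $n$, so the bias comparison matters most when measurement noise is small. It remains open whether $n^{2/d-1}E[k^*]$ converges for every convex body.

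## APPENDIX A
## PROOF OF THEOREM 1

Write $N^M(y)=(M-y)\cap(y-M)$ for a convex body $M\subset\mathbb R^m$. We use the classical fact [14] that if $y$ is the centroid of $M$, then

$$y-(x-y)/m\in M\quad\text{for all }x\in M.\tag{6}$$

The following lemma gives versions of standard properties of Macbeath regions [5], [11], [15]. We include the short proofs.

*Lemma 1:*

(a) If $z\in y+\lambda N(y)$ with $0\le\lambda<1$, then $(1-\lambda)N(y)\subset N(z)\subset(1+\lambda)N(y)$. In particular, $|N_r(y)|$ is continuous in $y$, and for $z\in y+\frac12N(y)$,

$$\tfrac12N_r(y)\subset N_r(z)\subset\tfrac32N_r(y),\qquad h(z)\ge\tfrac12h(y).\tag{7}$$

(b) For $y$ in the interior of $M$, there is a closed halfspace $H$ with $y\in\partial H$ and $M\cap H\subset y+mN^M(y)$.

*Proof of Lemma:* (a) Write $z=y+\lambda u$ with $u\in N(y)$. If $v\in N(y)$, then $z\pm(1-\lambda)v=\lambda(y+u)+(1-\lambda)(y\pm v)\in K$. If $v\in N(z)$, then $y\pm v/(1+\lambda)=[(z\pm v)+\lambda(y-u)]/(1+\lambda)\in K$.

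(b) Take $y=0$, and let $p$ be the centroid of the polar body $M^\circ$. Suppose $x\in M$ and $\langle x,p\rangle\ge0$. For every $\xi\in M^\circ$, (6) gives $\langle x,p-(\xi-p)/m\rangle\le1$, and hence $\langle-x/m,\xi\rangle\le1$. Thus $-x/m\in M$, so $x\in mN^M(0)$. Take $H=\{x:\langle x,p\rangle\ge0\}$, or any halfspace bounded by a hyperplane through the origin if $p=0$. ∎

### A. Upper Bound

Suppose $R>r$. We claim that there is a closed halfspace $H\ni g$ such that

$$T=K\cap H\cap B(g,r)$$

has no training input in its interior and contains a point at distance $r$ from $g$.

On $\mathcal I$, the inputs in $B(g,r)$ do not enclose $g$, so some closed halfspace $H\ni g$ misses all of them. Since $g\in\operatorname{conv}\mathcal X$, this halfspace contains an input outside $B(g,r)$.

Off $\mathcal I$, let $p$ be the point of $\operatorname{conv}\mathcal X$ nearest to $g$, and let $H=\{x:\langle x-p,g-p\rangle\ge0\}$. The interior of $H$ contains no input, and $p$ is a convex combination of inputs on $\partial H$. One of these lies outside $B(g,r)$, since otherwise $R\le r$.

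In both cases, the segment from $g$ to the distant input lies in $K\cap H$. This proves the claim.

Almost surely $g$ is interior to $K$, so $T$ is a convex body. Let $y$ be its centroid and put $a=1/(d(d+1))$. Then

$$y+aN_r(y)\subset T\subset y+dN_r(y).\tag{8}$$

For the right inclusion, let $x\in T$. Both points $y\pm(x-y)/d$ lie in $T\subset K\cap B(g,r)$, so $(x-y)/d\in N_r(y)$. For the left inclusion, apply (6) with $x=g$ to get $\|y-g\|\le dr/(d+1)$. If $u\in N_r(y)$, then both points $y\pm u/(d+1)$ lie in $K\cap B(g,r)$. At least one of them lies in $H$, and hence in $T$. By (6) and convexity, $y\pm au\in T$.

Because $T$ has diameter at least $r$, (8) gives $h(y)\ge r/(2d)$. By (7) and (8), every $z\in y+\frac a4N_r(y)$ has three properties:

(i) $h(z)\ge r/(4d)$;

(ii) $g\in z+2(d+1)N_r(z)$;

(iii) $z+\frac a4N_r(z)$ contains no training input.

Property (iii) holds because that set lies in $y+\frac{5a}8N_r(y)$, which is interior to $T$. Also by (7), the integral of $1/|N_r(z)|$ over these $z$ is at least $(a/6)^d$. Therefore

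$$\mathbf 1\{R>r\}\le C\int_K\frac{\mathbf 1\{z\text{ satisfies (i)–(iii)}\}}{|N_r(z)|}\,dz.$$

For fixed $z$, events (ii) and (iii) are independent. Their probabilities are at most $C|N_r(z)|$ and $e^{-cn|N_r(z)|}$, respectively. Hence

$$P(R>r)\le C\int_{\{h\ge r/(4d)\}}e^{-cn|N_r(z)|}\,dz.\tag{9}$$

Fix $z$ in this domain, and put $s=r/(4d)$ and $\rho=\rho_n(z)$. If $s\le\rho$, the integrand is at most $1\le e^{1-s/\rho}$. Otherwise $\rho<s\le h(z)$, so $|N_\rho(z)|=1/n$. Choose a unit vector $u$ with $su\in N(z)$. The sets $j\rho u+\frac12N_\rho(z)$, for integers $|j|\le s/(2\rho)$, have disjoint interiors and lie in $N_s(z)$. There are at least $s/(2\rho)$ of them, so $n|N_r(z)|\ge2^{-d-1}s/\rho$. In both cases the integrand in (9) is at most $Ce^{-cr/\rho}$, which proves (4).

### B. Lower Bound

Fix a ball $B(o,\delta)\subset K$, and define

$$G=\{z:h(z)\ge r/4,\ \ 2^{-d}\le n|N_r(z)|\le2^d\}.$$

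We first show that $|G|\ge c|\{\rho_n>r\}|$. Suppose $\rho_n(y)>r$, so that $r<\Delta$, and let $y_t=(1-t)y+to$. By convexity,

$$N(y_t)\supset(1-t)N(y)+tB(0,\delta).\tag{10}$$

At $t=0$ we have $|N_r(y_t)|<1/n$. At $t=r/(2\Delta)$ we have $|N_r(y_t)|>1/n$, provided that $A$ is large enough. Choose an intermediate $t$ with $|N_r(y_t)|=1/n$. Then $h(y_t)\ge r/2$. Also $y-y_t\in N_r(y_t)$, because $y$ and $y_{2t}$ lie in $K$ and $\|y-y_t\|\le r/2$.

By (7), every $z\in y_t+\frac12N_r(y_t)$ lies in $G$ and satisfies $y\in z+3N_r(z)$. These $z$ fill a set of volume $2^{-d}/n$. Integrating over $y$ and using Fubini's theorem,

$$\frac{2^{-d}}n\,|\{\rho_n>r\}|\le\int_G|3N_r(z)|\,dz\le\frac{6^d}n\,|G|.$$

It remains to show that $P(R>s,\mathcal I\mid g)\ge c$ for $g\in G$, where now $s=r/20$. Apply Lemma 1(b) to $K\cap B(g,s)$. This gives a closed halfspace $H$ with $g\in\partial H$ for which $T=K\cap H\cap B(g,s)$ has volume at most $(2d)^d/n$.

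The set $S=N_r(g)\setminus B(0,s)$ is symmetric about the origin. It contains $\frac12u+\frac1{16}N_r(g)$ for any $u\in N(g)$ of length $r/4$, so $32^{-d}\le n|S|\le2^d$. The sets $T$ and $g+S$ are disjoint subsets of $K$. The probability that $T$ contains no input and $g+S$ contains exactly $d+1$ is therefore

$$\binom n{d+1}|S|^{d+1}(1-|S|-|T|)^{n-d-1}\ge c.$$

Given this event, those $d+1$ inputs are independent and symmetric about $g$, so they enclose $g$ with probability $2^{-d}$ [2]. The inputs in $B(g,s)$ all lie outside $H$ and cannot enclose $g$. This proves (5). ∎

## APPENDIX B
## PROOF OF THEOREM 2

Put $s=((\log n)^2/n)^{1/d}$. We treat the events $R\le s$ and $R>s$ separately.

Let $m$ be the number of inputs in $B(g,s)$, so that $k^*\le m$ when $R\le s$. Test points within distance $s$ of $\partial K$ contribute at most $Cs\cdot n\kappa s^d=o(1)$ to $E[k^*;R\le s]$.

For any other $g$, given $m$, the directions from $g$ to its first $m$ neighbors are independent and uniform on the sphere. Extend them to an infinite independent sequence, and let $\tau$ be the first index at which their convex hull contains the origin. Then $\tau$ is independent of $m$, and $E[\tau]=2d+1$ [1, Theorem 2].

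If $\tau\le m$, then $k^*=\tau$, $R\le s$, and $\mathcal I$ holds. If $\tau>m$, then $k^*\mathbf 1\{R\le s\}\le\tau$. The variable $m$ is binomial with mean $\kappa(\log n)^2$, so $E[\tau;\tau>m]\to0$. Hence

$$E[k^*;R\le s]\to2d+1,\qquad E[k^*;R\le s,\mathcal I]\to2d+1.\tag{11}$$

Next apply (2) and the Chernoff bound at the radii $2^js<\Delta$ and at $\Delta$. Except with probability $o(1/n)$, every ball $B(g,r)$ with $s\le r\le\Delta$ contains between $cnr^d$ and $Cnr^d$ inputs. Since $k^*\le n$ and $R\le\Delta$,

$$\begin{aligned}E[k^*;R>s]&\le CnE[R^d;R>s]+o(1),\\E[k^*;R>s,\mathcal I]&\ge cnE[R^d;R>s,\mathcal I]-o(1).\end{aligned}\tag{12}$$

By (4), $P(R>r)\le CP(\rho_n(g)Z>r)$ for all $r$, where $Z$ is an independent exponential variable of fixed rate. Integrate this bound, separating $U_n$ from its complement:

$$nE[R^d;R>s]\le C\beta_n+Cnr_n^d\,E[Z^d;Z>s/r_n]=C\beta_n+o(1).$$

Integrating (5) gives

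$$nE[R^d;R>s,\mathcal I]\ge cn\int_{\{\rho_n>20s\}}\rho_n^d\ge c\beta_n-Cns^d|U_n|=c\beta_n-o(1).$$

Together with (11) and (12), these two estimates prove the theorem. ∎

## APPENDIX C
## PROOF OF THEOREM 3

By Theorem 2, it suffices to estimate $\beta_n$. Since $|U_n|\to0$,

$$\beta_n\le o(1)+n\int_{An^{-1/d}}^\Delta d\,r^{d-1}|\{\rho_n>r\}|\,dr.\tag{13}$$

For fixed $r_0>0$, we also have $\beta_n\ge nr_0^d\,|\{\rho_n>r_0\}|$.

We use the following result of Bárány and Larman [5], [6]. Let $M\subset\mathbb R^m$ be a convex body of volume one, and let $v(y)$ be the least volume of $M\cap H$ over closed halfspaces $H\ni y$. For $\varepsilon\le\varepsilon_m$, with constants depending only on $m$,

$$c\,\varepsilon\log^{m-1}(1/\varepsilon)\le|\{y\in M:v(y)\le\varepsilon\}|\le C\varepsilon^{2/(m+1)}.\tag{14}$$

Simplices attain the left order and balls attain the right order. The case $m=1$ is immediate.

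By symmetry and Lemma 1(b), $\frac12|N^M(y)|\le v(y)\le m^m|N^M(y)|$. The same estimates therefore hold for

$$W(M,\varepsilon)=|\{y\in M:|N^M(y)|\le\varepsilon\}|.$$

We apply them, after scaling, to the sections $K_{i,t}$ of $K$ on which the $i$th coordinate equals $t$. These have dimension $m=d-1$ and bounded volume. Thus $W(K_{i,t},\varepsilon)\le C\varepsilon^{2/d}$ for all $\varepsilon>0$, using the trivial bound $W(M,\varepsilon)\le|M|$ outside the range of (14).

If $K$ is a polytope, each section can be triangulated into a bounded number of simplices. Since $N^S(y)\subset N^M(y)$ for $S\subset M$, we then have $W(K_{i,t},\varepsilon)\le C\varepsilon\log^{d-2}(2+1/\varepsilon)$.

### A. Upper Bounds in Parts 1) and 2)

The key point is that a long Macbeath region of small volume has a small section.

*Lemma 2:* For $r\ge An^{-1/d}$,

$$|\{\rho_n>r\}|\le\sum_{i=1}^d\int W\!\left(K_{i,t},\frac C{nr^{d-1}}\right)dt.$$

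*Proof of Lemma:* Suppose $\rho_n(y)>r$. By John's theorem, there is a centered ellipsoid $O$ with $O\subset N(y)\subset\sqrt d\,O$. Let its semiaxes be $a_1\ge\dots\ge a_d$. Then $r/\sqrt d\le a_1\le\Delta$ and $r\le\Delta$.

The set $N_r(y)$ contains an ellipsoid with semiaxes $\min(a_j,r)$, so $\kappa\prod_j\min(a_j,r)<1/n$. Because $\kappa r^d\ge1/n$, this forces $a_d<r$. Now use $\min(a_1,r)\ge r/\sqrt d$, and $\min(a_j,r)\ge a_jr/\Delta$ for $1<j<d$, to obtain

$$a_2\cdots a_d\le C/(nr^{d-1}).$$

Let $u$ be the longest semiaxis vector of $O$. Some coordinate $i$ of $u$ has magnitude at least $a_1/\sqrt d$. Let $t$ be the $i$th coordinate of $y$. The section of $N(y)$ by the $i$th coordinate hyperplane is $S=N^{K_{i,t}}(y)$, and $N(y)$ contains the double cone over $S$ with apexes $\pm u$. Hence

$$ca_1|S|\le|N(y)|\le Ca_1\cdots a_d,$$

so $|S|\le C/(nr^{d-1})$. Fubini's theorem completes the proof. ∎

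For $An^{-1/d}\le r\le\Delta$, the lemma gives

$$|\{\rho_n>r\}|\le\begin{cases}C(nr^{d-1})^{-2/d}&\text{for every }K,\\C(\log n)^{d-2}/(nr^{d-1})&\text{for polytopes.}\end{cases}\tag{15}$$

Substitution in (13) yields $\beta_n\le Cn^{1-2/d}$ and $\beta_n\le C(\log n)^{d-2}$, respectively.

### B. Lower Bounds in Parts 1) and 2)

Call the last coordinate the height. Suppose that $K$ has points at heights $t_1<t_2$ and no extreme point strictly between them. For a cylinder with vertical axis, take the heights of its two ends. For a polytope, take two consecutive vertex heights.

A point $y\in K$ at an intermediate height $t$ is a convex combination of extreme points. It therefore lies on a segment in $K$ that crosses the entire slab. If $t$ is in the middle third of $[t_1,t_2]$, then $h(y)\ge(t_2-t_1)/3$.

Among parallel sections of a symmetric convex body, the central one has the largest volume. Hence $|N(y)|\le\Delta|N^{K_{d,t}}(y)|$. With $r_0=(t_2-t_1)/6$, (3) gives

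$$|\{\rho_n>r_0\}|\ge\int_{\text{middle third}}W\!\left(K_{d,t},\frac1{2\Delta n}\right)dt.$$

These sections have volumes bounded away from zero, and for a cylinder they are balls. By (14) and its sharpness for balls,

$$|\{\rho_n>r_0\}|\ge\begin{cases}cn^{-2/d}&\text{for a cylinder,}\\c(\log n)^{d-2}/n&\text{for a polytope.}\end{cases}\tag{16}$$

This proves both lower bounds.

### C. Part 3)

By Blaschke's rolling theorems [14], at every boundary point $K$ contains a tangent ball of a fixed radius and is contained in a tangent ball of another fixed radius. Let $y$ be at a small distance $t$ from $\partial K$, and let $\nu$ be the unit normal at the nearest boundary point. The outer ball gives $h(y)\le C\sqrt t$. The inner ball shows that $N(y)$ contains $\pm t\nu$ and a centered $(d-1)$-dimensional disc of radius $c\sqrt t$ orthogonal to $\nu$.

If $\rho_n(y)>r\ge An^{-1/d}$, then $t<r_n\le r$ and $r\le C\sqrt t$. So $N_r(y)$ contains a double cone of volume $ctr^{d-1}$, and $t\le C/(nr^{d-1})$. It follows that

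$$|\{\rho_n>r\}|\le\frac C{nr^{d-1}}\,\mathbf 1\{r\le Cn^{-1/(d+1)}\}.\tag{17}$$

By (13), $\beta_n\to0$.

### D. Part 4)

Suppose $\partial K$ contains the segment with endpoints $x\pm u$, and let $y_t=(1-t)x+to$. As in (10), $h(y_t)\ge\|u\|/2$ for $0<t\le1/2$. A supporting hyperplane at $x$ confines $N(y_t)$ to a slab of width $O(t)$, so $|N(y_t)|\to0$ as $t\to0$.

Choose $t\le1/2$ with $|N(y_t)|=2^{-d}/n$. By Lemma 1(a), every $z\in y_t+\frac12N(y_t)$ has $|N(z)|<1/n$ and $h(z)\ge\|u\|/4$. Thus

$$|\{\rho_n>\|u\|/5\}|\ge4^{-d}/n,\tag{18}$$

and $\liminf\beta_n>0$.

If $K$ is strictly convex, then $h(y)\to0$ uniformly as $y$ approaches $\partial K$, since otherwise a limit would give a segment in $\partial K$. Hence $\sup_K\rho_n\to0$, and the upper limit in (13) may be replaced by $o(1)$. For $d=2$, (15) then gives $\beta_n\to0$.

### E. Part 5)

Dilation affects only the constants, so we compute in the undilated body. Consider the points $y=(y',z)$ with

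$$t\le1-\|y'\|^2\le2t,\qquad|z|\le t^{1/q}/2.$$

For small $t$, they fill a set of volume at least $ct^{1+1/q}$, and each has $h(y)\ge t^{1/q}/2$.

If $(u',\zeta)\in N(y)$, averaging the two defining inequalities gives $\zeta^q\le2t$. Also $y'\pm u'$ lie in the unit ball of $\mathbb R^{d-1}$, which confines $u'$ to a set of volume at most $Ct^{d/2}$. Hence $|N(y)|\le Ct^{d/2+1/q}$.

Take $t=cn^{-2q/(qd+2)}$ with $c$ small. Then $\rho_n(y)=h(y)>r_n$ at all of these points, and

$$\beta_n\ge cn\,t^{1+(d+1)/q}\ge cn^{(q(d-2)-2d)/(qd+2)}.\qquad∎$$

## APPENDIX D
## PROOFS OF THEOREMS 4 AND 5

Set $R_{n+1}=\Delta$. For $k<n$, the volume $|K\cap B(g,R_{k+1})|$ is distributed as the $(k+1)$th smallest of $n$ uniform variables on $[0,1]$. Its second moment is at most $C(k/n)^2$. By (2) and Jensen's inequality,

$$E[R_{k+1}^4]\le C(k/n)^{4/d},\qquad1\le k\le n.\tag{19}$$

By (1), Taylor's theorem, and the Cauchy–Schwarz inequality, every $f\in\mathcal F$ satisfies

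$$b_k(f)^2\le kV_kR_k^4.\tag{20}$$

*Lemma 3:* With constants depending only on $d$,

$$P(kV_k>C_1\mid g,R_{k+1})\le Ce^{-ck},\qquad1\le k\le n.$$

For $k\ge3(d+1)$, also $E[V_k\mid g,R_{k+1}]\le C$.

*Proof of Lemma:* Under the conditioning, the first $k$ neighbors, taken in random order, are independent and uniform in the convex body $M=K\cap B(g,R_{k+1})$, which contains $g$. Since $V_k$ is affine invariant, John's theorem lets us assume $B(0,1)\subset M\subset B(0,d)$.

Form $m=\lfloor k/(d+1)\rfloor$ disjoint groups of $d+1$ points. The barycentric coordinates $\lambda$ of $g$ in any one group solve (1). Each $|\lambda_j|$ is the ratio of the distances from $g$ and from the $j$th point to the hyperplane through the other $d$ points. The numerator is at most $2d$. The denominator is below $t$ with probability at most $Ct$. Hence $P(\|\lambda\|>s)\le C/s$.

Three independent groups give $P(V_k>s^2)\le(C/s)^3$, which proves the second claim.

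For the first claim, fix $s_0$ with $P(\|\lambda\|>s_0)\le1/2$. By Hoeffding's inequality, except with probability $e^{-m/8}$, at least $m/4$ groups have $\|\lambda\|\le s_0$. Their coordinate vectors have disjoint supports. Their average solves (1) and has squared norm at most $4s_0^2/m$. The cases $k\le d$ are absorbed into $C$. ∎

### A. Upper Bounds in Theorem 4

On $\mathcal I$ we have $V_{k^*}\le1$, so (20) gives

$$b_{k^*}(f)^2\le C_1R^4+\sum_{k=1}^nkR_{k+1}^4\,\mathbf 1\{kV_k>C_1\}.$$

By Lemma 3 and (19), the sum has expectation at most $Cn^{-4/d}$. By (4), $E[R^4]\le C\int_K\rho_n^4$. Therefore

$$Q_n(k^*)\le Cn^{-4/d}+C\int_{An^{-1/d}}^\Delta r^3\,|\{\rho_n>r\}|\,dr.$$

By (15), the right side is $O(n^{-2/d})$ for every $K$, and $O((\log n)^{d-2}/n)$ for polytopes with $d\le4$.

In the smooth case, use (17). For $d\ge4$ the integrand is at most $Cr^{4-d}/n\le Cn^{-4/d}$. For $d=2,3$ the integral is $O(n^{-6/(d+1)})$, which is $O(n^{-4/d})$.

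### B. Lower Bounds in Theorem 4

Let $k\ge k^*$ on $\mathcal I$, and fix $r_0\in(0,\Delta)$. We show that

$$Q_n(k)\ge c\,|\{\rho_n>r_0\}|-Ce^{-cn}.\tag{21}$$

All of the lower bounds then follow from (16) and (18).

Put $r_1=r_0/20$ and $k_0=\lfloor(r_1/\Delta)^dn/2\rfloor$. By (2), the Chernoff bound, and Lemma 3, we have $R_{k_0}\le r_1$ and $V_{k_0}\le C_2/n$ except with probability $Ce^{-cn}$. Outside this exceptional event, $R>r_1$ and $\mathcal I$ together imply $k>k_0$, and hence $V_k\le C_2/n$.

Choose $\eta>0$ with $2\kappa(2\eta)^dC_2\le1/4$, and cover $K$ by finitely many balls $B(z_j,\eta)$. Let $\varphi_j$ be a smooth function with values in $[0,1]$ that equals one on $B(z_j,\eta)$ and vanishes outside $B(z_j,2\eta)$. These functions do not depend on $n$, and a fixed positive multiple of each lies in $\mathcal F$.

Except with probability $Ce^{-cn}$, every ball $B(z_j,2\eta)$ contains at most $2\kappa(2\eta)^dn$ inputs. For an index $j$ with $g\in B(z_j,\eta)$, we then have $\varphi_j(g)=1$, while

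$$\Big|\sum_{i\le k}w_i\varphi_j(x_i)\Big|\le\big(V_k\cdot2\kappa(2\eta)^dn\big)^{1/2}\le\tfrac12.$$

Consequently,

$$\sum_jE[b_k(\varphi_j)^2;\mathcal I]\ge\tfrac14P(R>r_1,\mathcal I)-Ce^{-cn}.$$

The number of terms is fixed, so (5) gives (21). ∎

### C. Proof of Theorem 5

Part 1) follows from (20), Lemma 3, and (19), after bounding $R_k$ by $R_{k+1}$.

For part 2), the variance bound holds by definition, since a single output also has variance $\sigma^2$. Lemma 3 gives

$$P(V_k>1\mid g,R_{k+1})\le Ce^{-ck},$$

with constants depending only on $d$, enlarged to cover $k<C_1$. Summing over $k$ bounds $E[k^\circ]$.

If $k$ is the first index with $V_k\le1$, then $V_{k-1}>1$, and (20) bounds the squared bias by $kR_k^4$. If there is no such index, the bias is at most $\Delta$. Hence, by (19),

$$E[b_{k^\circ}(f)^2]\le C\sum_{k=2}^nke^{-ck}(k/n)^{4/d}+C\Delta^2e^{-cn}\le Cn^{-4/d}.\qquad∎$$
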